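\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemmaA}{Lemma A}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\off}[1]{|#1|_{\mathrm{off}}}
\newcommand{\nn}[1]{\|#1\|_{\circ}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{High dimensional convergence rates for all local minimizers of the sparse matrix-variate likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gene expression measured across tissues and brain signals recorded across electrodes are examples of data that come as matrices, often with few replicates and with one side far longer than the other. The SMGM estimator fits sparse row and column precision matrices to $n$ such $p\times q$ matrices by minimizing a non-convex penalized likelihood. The convergence rates of Sun and Khare concern one unspecified local minimizer, and they require $n$ to dominate both $\log(pq)$ and the aspect ratio. We fix the scale, bound the eigenvalues from above, and prove Frobenius norm rates for every local minimizer without either requirement, even when $n=1$. The alternating algorithm reaches this accuracy from any starting point in $O(\log(npq))$ sweeps. For sufficiently sparse graphs we also remove the eigenvalue bound, and obtain a local minimizer with the rates of Sun and Khare while $p$ grows almost exponentially in $nq$.
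\end{abstract}

\section{Introduction}\label{intro}

In many studies each subject contributes a matrix of measurements, and the dependence among its rows and among its columns are both of interest. The two dimensions can be very different. A multi-tissue expression study records thousands of genes in a few dozen tissues. The proteomic data analyzed in \cite{KP} have $641$ proteins at $7$ time points, for groups of $30$ and $23$ patients, so the rows outnumber all the observed columns taken together.

Let $Y_1,\dots,Y_n$ be independent $p\times q$ matrices with $\operatorname{vec}(Y_i)\sim N(0,\Psi\otimes\Sigma)$. The zeros of $\Omega=\Sigma^{-1}$ and $\Gamma=\Psi^{-1}$ describe conditional independence among rows and among columns. Leng and Tang \cite{LT} and Yin and Li \cite{YL} estimate these matrices by minimizing
\begin{equation}\label{gobj}
g(\Omega,\Gamma)=\frac1{npq}\sum_{i=1}^n\tr(\Omega Y_i\Gamma Y_i^\top)-\frac{\log\det\Omega}{p}-\frac{\log\det\Gamma}{q}+\lambda_1\off\Omega+\lambda_2\off\Gamma ,
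\end{equation}
where $\off A=\sum_{j\ne k}|A_{jk}|$. This is the SMGM estimator, and the SMGM algorithm minimizes $g$ over one argument at a time. The pairs $(t\Omega,\Gamma/t)$, $t>0$, all give the same distribution, so one scalar constraint is needed. We label the factors so that $q\le p$, and impose $\det\Gamma=1$.

Suppose the true matrices $\Omega_0$ and $\Gamma_0$ have $s_1$ and $s_2$ nonzero off-diagonal entries. Sun and Khare \cite{SK} identified errors in the consistency proofs of \cite{LT,YL}. Their Theorem 2.1 asserts that some local minimizer of $g$ satisfies
\begin{equation}\label{SKrate}
\frac{\|\hat\Omega-\Omega_0\|_F^2}{p}=O_P\Big(\frac{(p+s_1)\log p}{npq}\Big),\qquad
\frac{\|\hat\Gamma-\Gamma_0\|_F^2}{q}=O_P\Big(\frac{(q+s_2)\log q}{npq}\Big).
\end{equation}
Besides bounded eigenvalues, their assumptions entail
\begin{equation}\label{SKcond}
\begin{gathered}
(p+s_1)\log p=o(nq),\qquad (q+s_2)\log q=o(np),\qquad \log(pq)=o(n),\\
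s_1+1=o(p),\qquad s_2+1=o(q).
\end{gathered}
\end{equation}
The second line comes from combining their Assumptions 3 and 4. These conditions exclude bounded $n$, the case $p>nq$, and all connected graphs. The theorem also leaves open whether the algorithm finds the good minimizer.

Other work treats related estimators. Tsiligkaridis, Hero and Zhou \cite{THZ} analyze finitely many alternating steps when $(p/q)\log\max(p,n)=o(n)$. Lyu et al.\ \cite{Lyu} give the rates (\ref{SKrate}) for one sweep from a fixed initial value within bounded Frobenius distance of the truth. The gradient method of \cite{XZG} also places conditions on its initial value. For the unpenalized likelihood, the bounds of Franks et al.\ \cite{FORW} and of He and Cheng \cite{HC} require $n\gtrsim p/q$. Zhou's Gemini estimator \cite{Zhou} is consistent from a single matrix, but it replaces (\ref{gobj}) by two separate convex problems. We know of no guarantee for the minimizers of the joint objective when $n=1$ or $p>nq$.

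The {\bf key contribution} of this paper is such a guarantee, valid for all local minimizers at once. We restrict the eigenvalues of $\Omega$ and $\Gamma$ to be at most a constant. Then, with tuning parameters that do not depend on $s_1$ or $s_2$, every fixed point of the SMGM algorithm satisfies
\begin{equation}\label{headline}
\frac{\|\hat\Omega-\Omega_0\|_F^2}{p}+\frac{\|\hat\Gamma-\Gamma_0\|_F^2}{q}=O_P\Big(\frac{p+q+s_1\log p+s_2\log q}{npq}\Big).
\end{equation}
All of (\ref{SKcond}) is replaced by the single condition that $\log p/(nq)$ is below a small constant. The iterates reach this accuracy from any starting point in $O(\log(npq))$ sweeps. The smaller factor attains its own, faster rate up to a second-order term, and that term is absent when $p/(nq)$ is small (Theorem \ref{main}).

Our {\bf second contribution} removes the eigenvalue restriction for sparse graphs. Theorem \ref{local} gives a local minimizer of $g$, subject only to $\det\Gamma=1$, with both rates in (\ref{SKrate}). It applies under the assumptions of \cite{SK} with their Assumption 5 deleted. It also applies whenever $p\to\infty$, $(s_1+1)\log p=o(nq)$, $(s_2+1)\log q=o(np)$ and $s_2=O(q)$. The sample size needed thus depends on $p$ only through $\log p$.

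Section \ref{frob} contains the Frobenius norm rates and their proof. Section \ref{previous} compares the argument with earlier ones and explains why the scale constraint is needed. Section \ref{spectral} gives spectral norm rates and removes the eigenvalue restriction. Its proofs are in the Appendix.

\section{High-dimensional convergence rates for all SMGM solutions}\label{frob}

We first describe the true model. Let $n\ge1$ and $p,q\ge2$, and let $Y_i=\Sigma_0^{1/2}X_i\Psi_0^{1/2}$, where $X_1,\dots,X_n$ have independent standard normal entries. Put $\Omega_0=\Sigma_0^{-1}$ and $\Gamma_0=\Psi_0^{-1}$, scaled so that $\det\Gamma_0=1$. In this section the convention $q\le p$ is relaxed to $q\le np$. For a constant $L$, let
\[
\cO=\{\Omega:0\prec\Omega\preceq LI_p\},\qquad \cG=\{\Gamma:0\prec\Gamma\preceq LI_q,\ \det\Gamma=1\}.
\]
Starting from any $\Gamma^{(0)}\in\cG$, which may depend on the data, the SMGM algorithm computes
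\begin{equation}\label{alg}
\Omega^{(t)}=\argmin_{\Omega\in\cO}g(\Omega,\Gamma^{(t-1)}),\qquad \Gamma^{(t)}\in\argmin_{\Gamma\in\cG}g(\Omega^{(t)},\Gamma).
\end{equation}
We call a pair in $\cO\times\cG$ an \emph{SMGM solution} if each component minimizes $g$ given the other. The sublevel sets of $g$ in $\cO\times\cG$ are compact, so a global minimizer exists, and it is an SMGM solution.

Every local minimizer on $\cO\times\cG$ is also an SMGM solution. For $\Omega$ this follows from convexity. On $\cG$, the function $g(\Omega,\cdot)$ equals a constant plus a nonnegative, convex, positively homogeneous function $f$. A convex combination of two points of $\cG$ has determinant at least one, so scaling it back to $\cG$ does not increase $f$. Hence any better point of $\cG$ produces better points arbitrarily nearby. For the same reason, the second step of (\ref{alg}) amounts to a convex program with the constraint $\log\det\Gamma\ge0$.

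We make two assumptions and comment on each.

\medskip\noindent\textit{Assumption} 1. The eigenvalues of $\Sigma_0$ and $\Psi_0$ lie in $[\tau,1/\tau]$ for a constant $\tau>0$, and $L\ge2/\tau$.

\smallskip\noindent The first part is Assumption 2 of \cite{SK}. The second says that the bound $L$ leaves room for the truth.

\medskip\noindent\textit{Assumption} 2. For a sufficiently large constant $K=K(\tau,L)\ge1$, the rescaled tuning parameters $\rho_1=p\lambda_1$ and $\rho_2=q\lambda_2$ satisfy
\[
K\sqrt{\log p/(nq)}\le\rho_1\le1,\qquad K\sqrt{\log q/(np)}\le\rho_2\le1 .
\]

\noindent We call the two lower endpoints the \emph{standard tuning}. In \cite{SK}, the ratio of $\rho_j$ to its lower endpoint must diverge. Our bounds are expressed through
\[
\eps_1=\frac1{nq}+\frac{s_1\rho_1^2}{p},\qquad \eps_2=\frac1{np}+\frac{s_2\rho_2^2}{q},\qquad \zeta_1=1+\frac{\log p}n,\qquad\zeta_2=1+\frac{\log q}n .
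\]
Under the standard tuning, $\eps_1\asymp(p+s_1\log p)/(npq)$ and $\eps_2\asymp(q+s_2\log q)/(npq)$.

\begin{theorem}\label{main}
(Frobenius norm rates for all SMGM solutions) Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$. There are constants $c=c(\tau,L)>0$ and $C_\alpha=C(\tau,L,\alpha)$ such that, with probability at least $1-\alpha$, every SMGM solution $(\hat\Omega,\hat\Gamma)$ satisfies
\begin{enumerate}
\item[(a)] $p^{-1}\|\hat\Omega-\Omega_0\|_F^2+q^{-1}\|\hat\Gamma-\Gamma_0\|_F^2\le C_\alpha(\eps_1+\eps_2)$;
\item[(b)] $q^{-1}\|\hat\Gamma-\Gamma_0\|_F^2\le C_\alpha(\eps_2+\zeta_1\eps_1^2)$;
\item[(c)] $q^{-1}\|\hat\Gamma-\Gamma_0\|_F^2\le C_\alpha\eps_2$, if $p\le c\,nq$.
\end{enumerate}
On the same event, (a) and (b) hold for $(\Omega^{(t)},\Gamma^{(t)})$, for all starting points and all $t\ge1+2\log_2(npq)$.
\end{theorem}

Part (a) is (\ref{headline}), and it gives $\hat\Omega$ the rate $\eps_1$ whenever $\eps_2=O(\eps_1)$. Unlike (\ref{SKrate}), the rates $\eps_j$ charge no logarithm for the diagonal entries. To illustrate (b), take $s_1\asymp p$ and $s_2\asymp q$ with the standard tuning. The extra term is then negligible once $p\log^3p=O(nq^2)$. So a single matrix with $q\le p\lesssim q^2/\log^3q$ gives both rates in (\ref{SKrate}) at every local minimizer. We do not know whether the extra term is necessary for general graphs.

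The rest of this section proves the theorem. Write $T=npq$, $N=nq$, $\ell=L/\tau$, $\langle A,B\rangle=\tr(A^\top B)$ and $|A|_1=\sum_{j,k}|A_{jk}|$. The spectral norm is $\|A\|$, and $\nn A=\|A\|_F/\sqrt d$ for a $d\times d$ matrix. The letter $C$ denotes constants depending only on $\tau$ and $L$, and never on $K$. The constants $C_\alpha$ may also depend on $\alpha$.

For symmetric $U$ and $V$ of sizes $p$ and $q$, put $\tilde U=\Sigma_0^{1/2}U\Sigma_0^{1/2}$, $\tilde V=\Psi_0^{1/2}V\Psi_0^{1/2}$, $a(U)=\tr\tilde U/p$, $b(V)=\tr\tilde V/q$, and
\[
Q(U,V)=\frac1T\sum_{i=1}^n\tr(\tilde UX_i\tilde VX_i^\top),\qquad Z(U,V)=Q(U,V)-a(U)b(V).
\]
Thus $Q(\Omega,\Gamma)$ is the first term of $g$, and $Z$ is its centered version. We write $\Delta_1=\Omega-\Omega_0$ and $\Delta_2=\Gamma-\Gamma_0$, and measure errors by
\[
F_j(\Delta)=\nn\Delta^2+\lambda_j\off\Delta,\qquad j=1,2.
\]

We use four standard facts, in which $x$ is a standard Gaussian vector.
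\begin{itemize}
\item[(F1)] For symmetric $M$, the variable $\xi=x^\top Mx-\tr M$ satisfies $E\xi^2=2\|M\|_F^2$, and $Ee^{t\xi}\le e^{2t^2\|M\|_F^2}$ for $|t|\le1/(4\|M\|)$. Consequently the largest modulus of $d\ge2$ such variables has mean at most $C(\max\|M\|_F\sqrt{\log d}+\max\|M\|\log d)$ \cite[Chapter 2]{BLM}.
\item[(F2)] A $\Lambda$-Lipschitz function of $x$ exceeds its mean, or its median, by more than $\Lambda\sqrt{2t}$ with probability at most $e^{-t}$ \cite[Chapters 5 and 10]{BLM}. For $d\le d'$, the singular values of a $d\times d'$ standard Gaussian matrix are within $\sqrt d+t$ of $\sqrt{d'}$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver}.
\item[(F3)] (Sudakov--Fernique) If two bounded Gaussian processes have the same mean function, and the increments of the first have no larger variances than those of the second, then the expected supremum of the first is at most that of the second \cite[Theorem 2.2.3]{AT}.
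\item[(F4)] If $0\prec\Theta,\Theta'\preceq LI$, then $\log\det\Theta-\log\det\Theta'+\langle\Theta^{-1},\Theta'-\Theta\rangle\ge\|\Theta'-\Theta\|_F^2/(2L^2)$.
\end{itemize}
Let $\cE$ be the event that the $np\times q$ matrix obtained by stacking $X_1,\dots,X_n$ has spectral norm at most $3\sqrt{np}$. Since $q\le np$, (F2) gives $P(\cE)\ge1-2e^{-np/2}$.

We need three lemmas. The first controls terms that are linear in the error.

\begin{lemma}\label{soft}
Let $d\ge2$ and $\nu\ge\log d$. Suppose each entry of a $d\times d$ matrix $A$ has the form in (F1), with $\|M\|_F\le\sigma/\sqrt\nu$ and $\|M\|\le\sigma/\nu$. If $\theta>0$ and $\theta\rho\ge5\sigma\sqrt{\log d/\nu}$, then
\[
E\sup_\Delta\ d^{-1}\big\{|\langle A,\Delta\rangle|-\theta\|\Delta\|_F^2-\theta\rho\off\Delta\big\}\le C\sigma^2/(\theta\nu).
\]
\end{lemma}

\begin{proof}
Maximizing entry by entry bounds the supremum by
\[
\frac1{4\theta d}\Big\{\sum_jA_{jj}^2+\sum_{j\ne k}(|A_{jk}|-\theta\rho)_+^2\Big\}.
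\]
Here $EA_{jj}^2\le2\sigma^2/\nu$. Take $t=\sqrt{\nu\log d}/(4\sigma)$. The inequality $y_+^2\le2t^{-2}e^{ty}$ and (F1) give
\[
E(|A_{jk}|-\theta\rho)_+^2\le4t^{-2}\exp\big(\tfrac18\log d-\tfrac54\log d\big)\le C\sigma^2/(\nu d).\qedhere
\]
\end{proof}

The second lemma shows that, over the whole parameter space, the interaction between the two factors costs no more than the two linear terms.

\begin{lemma}\label{chevet}
Let $\theta\in(0,1]$ and $K\ge C/\theta$. There is a random variable $R\ge0$ with $ER\le C\theta^{-1}\{1/(nq)+1/(np)\}$ such that, for all $(\Omega,\Gamma)\in\cO\times\cG$,
\[
\max\{|Z(\Omega,\Delta_2)|,|Z(\Delta_1,\Gamma)|\}\le\theta F_1(\Delta_1)+\theta F_2(\Delta_2)+R .
\]
\end{lemma}

\begin{proof}
Let $(U,V)$ stand for $(\Omega,\Delta_2)$ or for $(\Delta_1,\Gamma)$, so that $\|\tilde U\|,\|\tilde V\|\le\ell$. Put $\phi=\theta F_1(\Delta_1)+\theta F_2(\Delta_2)$. Each of the four suprema $\sup_{\cO\times\cG}\{\pm Z(U,V)-\phi\}$ is nonnegative, as evaluation at $(\Omega_0,\Gamma_0)$ shows. We let $R$ be their sum and bound the mean of each.

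Let $x$ collect the entries of the $X_i$. Then $TZ(U,V)=x^\top Mx-\tr M$ with $M=I_n\otimes\tilde V\otimes\tilde U$. If $x'$ is an independent copy of $x$, this equals $E[x^\top Mx-x'^\top Mx'\mid x]$. Moreover $x^\top Mx-x'^\top Mx'=2y^\top Mz$, where $y=(x+x')/\sqrt2$ and $z=(x-x')/\sqrt2$ are independent standard Gaussian vectors. Jensen's inequality therefore gives
\[
E\sup\{\pm Z(U,V)-\phi\}\le E\sup\Big\{\frac2T\sum_i\langle G_i,\tilde UX_i\tilde V\rangle-\phi\Big\}.
\]
Here and below, $G_i,G_i',G_i''$ are independent standard Gaussian $p\times q$ matrices, independent of the $X_i$. Condition on the $X_i$. For two index points,
\[
\|\tilde UX_i\tilde V-\tilde U'X_i\tilde V'\|_F^2\le2\ell^2\|(\tilde U-\tilde U')X_i\|_F^2+2\ell^2\|X_i(\tilde V-\tilde V')\|_F^2 .
\]
By (F3), the last expectation is at most
\[
E\sup_{\Omega}\Big\{\frac{3\ell}T\sum_i\langle G_i',\tilde UX_i\rangle-\theta F_1(\Delta_1)\Big\}+E\sup_{\Gamma}\Big\{\frac{3\ell}T\sum_i\langle G_i'',X_i\tilde V\rangle-\theta F_2(\Delta_2)\Big\}.
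\]
We may replace $U$ by $\Delta_1$ and $V$ by $\Delta_2$, because the terms removed have mean zero and do not depend on the index. The first linear term then equals $p^{-1}\langle A,\Delta_1\rangle$, with $A=3\ell N^{-1}\Sigma_0^{1/2}\sum_iG_i'X_i^\top\Sigma_0^{1/2}$. Each entry of $A$ is a bounded multiple of an average of $N$ products of independent standard normals. Lemma \ref{soft} applies with $d=p$, $\nu=nq$, $\rho=\rho_1$ and $\sigma=C$. The second term is treated in the same way, with $d=q$, $\nu=np$ and $\rho=\rho_2$.
\end{proof}

Lemma \ref{chevet} cannot detect that one factor is much more accurate than the other. The third lemma can, because it turns a bound on a mean for each fixed $V$ into a uniform bound that is homogeneous in $V$.

\begin{lemma}\label{net}
Let $\cU$ be a nonrandom set of symmetric $p\times p$ matrices of spectral norm at most $L$, and let $\Phi(V)=\sup_{U\in\cU}|Z(U,V)|$. Suppose $h\ge\log q$ and $E\Phi(V)\le\sqrt{h/T}\,\nn V$ for every symmetric $V$. Consider the inequality
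\begin{equation}\label{unif}
\Phi(V)\le C\sqrt{h/T}\,\nn V+(C/K)\lambda_2|V|_1\qquad\text{for all symmetric }V.
\end{equation}
\begin{enumerate}
\item[(i)] The probability that $\cE$ occurs and (\ref{unif}) fails is at most $e^{-h}$.
\item[(ii)] If $h\le np$, then (\ref{unif}) fails with probability at most $2e^{-h}$.
\end{enumerate}
If $h\ge q$, then $|V|_1$ may be replaced by $\off V$. Part (ii) does not use $q\le np$, and so it also holds with rows and columns exchanged.
\end{lemma}

\begin{proof}
Let $k=\lceil h/\log q\rceil$. For each choice of $\min\{k,q(q+1)/2\}$ positions on or above the diagonal, consider the subspace of symmetric matrices supported on these positions and their mirror images. There are at most $q^{2k}$ such subspaces. If $h\ge q$, add the subspace of diagonal matrices. The Frobenius unit sphere of a $d$-dimensional subspace has a $\frac12$-net of size at most $5^d$. The union $\mathcal N$ of these nets thus satisfies $\log|\mathcal N|\le C_0h$, with $C_0$ absolute.

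Fix $V\in\mathcal N$, and let $\psi(x)=(\sum_i\|X_i\tilde V\|_F^2)^{1/2}$. This is a $\tau^{-1}$-Lipschitz seminorm with $E\psi^2\le np/\tau^2$. For a large constant $C_1$, the convex set $\mathcal C_V=\{\psi\le C_1\sqrt{np}\}$ contains $\cE$ and has probability at least $3/4$. If $h\le np$, then (F2) also gives $P(\mathcal C_V^c)\le e^{-(C_0+1)h}$.

The gradient of $Z(U,V)$ in $x$ is $(2/T)(\tilde UX_i\tilde V)_{i\le n}$, whose norm is at most $2\ell\psi(x)/T$. Hence $\Phi(V)$ is a $C/\sqrt{Tq}$-Lipschitz function of $x$ on $\mathcal C_V$. Extend this restriction to all $x$ with the same Lipschitz constant. By Markov's inequality and $P(\mathcal C_V)\ge3/4$, the extension has a median at most $4E\Phi(V)\le4\sqrt{h/(Tq)}$. So (F2) gives
\[
P\big(\mathcal C_V\cap\{\Phi(V)>C\sqrt{h/(Tq)}\}\big)\le e^{-(C_0+1)h}.
\]
Take a union bound over $\mathcal N$. Outside the exceptional events allowed in (i) or (ii), we have $\Phi\le C\sqrt{h/(Tq)}$ on $\mathcal N$. Since $\Phi$ is a seminorm in $V$, it follows that $\Phi(V)\le2C\sqrt{h/(Tq)}\,\|V\|_F$ on each of our subspaces.

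For general $V$, list the entries on or above the diagonal by decreasing modulus, and cut the list into groups of $k$. This writes $V=\sum_jV_j$ with each $V_j$ in one of the subspaces. No entry of a group exceeds in modulus the mean modulus of the preceding group, so
\[
\sum_j\|V_j\|_F\le\|V\|_F+\sqrt{2/k}\,|V|_1 .
\]
As $\sqrt{h/(Tqk)}\le\sqrt{\log q/(Tq)}\le\lambda_2/K$, this proves (\ref{unif}). If $h\ge q$, treat the diagonal of $V$ as one piece and decompose only the rest.
\end{proof}

We now verify the hypothesis of Lemma \ref{net} for two sets $\cU$. Define
\[
S_1(V)=\frac1{nq}\sum_iY_iVY_i^\top,\qquad S_2(U)=\frac1{np}\sum_iY_i^\top UY_i .
\]
Then $Z(U,V)=p^{-1}\langle A,U\rangle$ with $A=S_1(V)-b(V)\Sigma_0$. Each entry of $A$ has the form in (F1), with $\|M\|_F\le C\sqrt n\|V\|_F/N$ and $\|M\|\le C\|V\|_F/N$. Therefore
\[
EA_{jk}^2\le C\nn V^2/N,\qquad E\max_{j,k}|A_{jk}|\le C\sqrt{\zeta_1\log p/N}\,\nn V\le C\sqrt{\zeta_1}\,\rho_1\nn V .
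\]
Also $E|Z(\Omega_0,V)|\le C\nn V/\sqrt T$, by (F1). Now split $\Omega$ into $\Omega_0$, the diagonal of $\Delta_1$ and the off-diagonal part of $\Delta_1$. Over the set $F_1(\Delta_1)\le r$, the last two parts contribute at most $C\sqrt{r/N}\nn V$ and $C\sqrt{\zeta_1}\,r\nn V$ to the expected supremum. Hence, for $r\ge1/N$,
\begin{equation}\label{mean1}
E\sup_{F_1(\Delta_1)\le r}|Z(\Omega,V)|\le C\big(T^{-1/2}+\sqrt{\zeta_1}\,r\big)\nn V .
\end{equation}
The same holds with rows and columns exchanged. Next, let $U$ range over the matrices that are block diagonal for a fixed partition with blocks of size at most $m$. Only $pm$ entries of $A$ are then involved, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{mean2}
E\sup_{\nn U\le\gamma}|Z(U,V)|\le C\gamma\sqrt{m/N}\,\nn V .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
For use in Section \ref{spectral}, we prove more than is stated, in two respects. First, we bound the larger quantities
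\[
u=F_1(\Delta_1),\qquad v=F_2(\Delta_2)+b(\Delta_2)
\]
in place of $\nn{\Delta_1}^2$ and $\nn{\Delta_2}^2$. Note that (F4) and $\det\Gamma=\det\Gamma_0$ give
\begin{equation}\label{bpos}
b(\Delta_2)=b(\Gamma)-1\ge\nn{\Delta_2}^2/(2L^2).
\end{equation}
Second, we fix a partition of the rows into blocks of size at most $m$ for which $\Omega_0$ is block diagonal. We replace $\cO$ by its block diagonal members, and prove (c) under the condition $m\le cN$. The theorem is the case of a single block.

By Assumption 2, both $np$ and $nq$ tend to infinity with $T$. If $T$ is bounded in terms of $\tau,L,\alpha$, the claims are trivial, because $u$ and $v$ are bounded and $\eps_j\ge1/T$. So we may assume that $np$ and $nq$ are large. We work on $\cE$ and outside a fixed number of further events, each of probability at most $\alpha/10$. The small constants $\theta$ and $c$ below are chosen first, and $K$ afterwards.

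\medskip\noindent\emph{Step 1: one inequality for each update.}
Separating the support of $\Omega_0$ from its complement gives
\begin{equation}\label{pen}
\lambda_1(\off\Omega-\off{\Omega_0})\ge\lambda_1\off{\Delta_1}-2\lambda_1\sqrt{s_1}\|\Delta_1\|_F\ge\lambda_1\off{\Delta_1}-2\sqrt{\eps_1}\,\nn{\Delta_1},
\end{equation}
and likewise for $\Gamma$. Suppose $\Omega$ minimizes $g(\cdot,\Gamma)$. The inequality $g(\Omega,\Gamma)\le g(\Omega_0,\Gamma)$ reads
\[
\Big\{a(\Delta_1)-\frac1p\log\frac{\det\Omega}{\det\Omega_0}\Big\}+a(\Delta_1)b(\Delta_2)+Z(\Delta_1,\Gamma)+\lambda_1(\off\Omega-\off{\Omega_0})\le0 .
\]
The term in braces is at least $\nn{\Delta_1}^2/(2L^2)$ by (F4), and $|a(\Delta_1)b(\Delta_2)|\le\tau^{-2}\nn{\Delta_1}\nn{\Delta_2}$. With (\ref{pen}) and Young's inequality, we get
\begin{equation}\label{stepO}
u\le C\{\eps_1+v+|Z(\Delta_1,\Gamma)|\}.
\end{equation}
Comparison with $I_p$ gives $-p^{-1}\log\det\Omega\le Q(I_p,\Gamma)\le9L/\tau^2$ on $\cE$. So every output of the first step of (\ref{alg}) satisfies
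\begin{equation}\label{alow}
a(\Omega)\ge\tau(\det\Omega)^{1/p}\ge\tau e^{-9L/\tau^2}.
\end{equation}
If $\Omega$ satisfies (\ref{alow}) and $\Gamma$ minimizes $g(\Omega,\cdot)$, comparison with $\Gamma_0$ gives
\[
a(\Omega)b(\Delta_2)+Z(\Omega,\Delta_2)+\lambda_2(\off\Gamma-\off{\Gamma_0})\le0 .
\]
By (\ref{bpos}) and the analogue of (\ref{pen}), this implies
\begin{equation}\label{stepG}
v\le C\{\eps_2+|Z(\Omega,\Delta_2)|\}.
\end{equation}

\medskip\noindent\emph{Step 2: part (a).}
Let $u_t$ and $v_t$ be the values of $u$ and $v$ at the $t$th iterate. Lemma \ref{chevet}, (\ref{stepO}) and (\ref{stepG}) give
\[
u_t\le C(\eps_1+v_{t-1}+\theta u_t+R),\qquad v_t\le C(\eps_2+\theta u_t+\theta v_t+R).
\]
For a sufficiently small $\theta=\theta(\tau,L)$, it follows that
\[
u_t\le C(\eps_1+v_{t-1}+R),\qquad v_t\le\tfrac12v_{t-1}+C(\eps_1+\eps_2+R).
\]
Markov's inequality lets us assume $R\le C_\alpha(\eps_1+\eps_2)$. Since $\rho_2\le1$, every starting point has $v_0\le C\sqrt q\le CT$. Hence $u_t+v_t\le C_\alpha(\eps_1+\eps_2)$ for $t\ge1+2\log_2T$. An SMGM solution is a constant sequence of iterates, so it obeys the same bound.

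\medskip\noindent\emph{Step 3: part (b).}
If $\eps_1\le\eps_2$, then (b) follows from (a). Otherwise, all the solutions and iterates in question have their first component in the nonrandom set $\cU=\{\Omega\in\cO:F_1(\Delta_1)\le C_\alpha\eps_1\}$. By (\ref{mean1}), Lemma \ref{net}(i) applies with $h=C_\alpha(q+T\zeta_1\eps_1^2)$. Then (\ref{stepG}) gives
\[
v\le C\big(\eps_2+\sqrt{hv/T}+v/K\big).
\]
For large $K$, this yields $v\le C(\eps_2+h/T)\le C_\alpha(\eps_2+\zeta_1\eps_1^2)$.

\medskip\noindent\emph{Step 4: the noise at an oracle estimator.}
Assume now that $m\le cN$, with $c\le1/64$. Let $\Omega^*$ minimize $g(\cdot,\Gamma_0)$ over $\cO$. Let $\mathbf X=[X_1\ \cdots\ X_n]$, a $p\times N$ matrix. For a block $J$, let $\mathbf X_J$ consist of the rows in $J$, and let $W_J=\mathbf X_J\mathbf X_J^\top/N$. Since $Q(\Omega,\Gamma_0)=p^{-1}\sum_J\tr(\tilde\Omega_{JJ}W_J)$, the matrix $\Omega^*$ is a function of $W=(W_J)_J$.

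Let $\cE'$ be the event that the eigenvalues of every $W_J^{1/2}$ are within $2\sqrt c$ of one. By (F2), it fails with probability at most $2pe^{-cN/2}\le2e^{-cN/4}$, provided $K^2\ge4/c$. On $\cE'$ we have $\|W_J\|\le2$ and $|Z(\Omega^*,\Gamma_0)|\le C\sqrt c$.

Write $\mathbf X_J=\sqrt N\,W_J^{1/2}O_J$. By rotation invariance, the $O_J$ are independent of each other and of $W$, and are uniform among matrices with orthonormal rows. Let $W'$ be a copy of $W$ independent of $\mathbf X$, and put $\mathbf X_J'=\sqrt N\,W_J'^{1/2}O_J$. Then $\mathbf X'=[X_1'\ \cdots\ X_n']$ is standard Gaussian and independent of $W$.

Consider the map $\mathcal L_J(B)=E[W_J'^{1/2}BW_J'^{1/2}]$ on symmetric matrices. It is self-adjoint, fixes the identity and commutes with orthogonal conjugation. That action is irreducible on the traceless symmetric matrices, so on them $\mathcal L_J$ is multiplication by a scalar. The scalar is at least $1/4$: indeed $\tr(BW_J'^{1/2}BW_J'^{1/2})$ is at least $\|B\|_F^2$ times the least eigenvalue of $W_J'$, and that eigenvalue is at least $9/16$ with probability at least $1/2$. Hence $\mathcal L_J^{-1}$ exists, preserves traces, and increases spectral norms by a factor of at most $9$.

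Let $B$ be block diagonal with blocks $\mathcal L_J^{-1}(W_J^{1/2}\tilde\Omega^*_{JJ}W_J^{1/2})$. It is a function of $W$, it satisfies $\|B\|\le18\ell$ on $\cE'$, and
\[
E[\mathbf X'^\top B\mathbf X'\mid\mathbf X]=\mathbf X^\top\tilde\Omega^*\mathbf X,\qquad \tr B/p=a(\Omega^*)+Z(\Omega^*,\Gamma_0).
\]
Put $Z'(V)=T^{-1}\sum_i\tr(BX_i'\tilde VX_i'^\top)-b(V)\tr B/p$. The last two identities give
\[
Z(\Omega^*,V)=E[Z'(V)\mid\mathbf X]+Z(\Omega^*,\Gamma_0)\,b(V).
\]
Conditionally on $W$, the matrix $B$ is fixed and $\mathbf X'$ is standard Gaussian. On $\cE'$ we can therefore write $Z'(V)=q^{-1}\langle A,V\rangle$, where $A$ satisfies the hypotheses of Lemma \ref{soft} with $d=q$, $\nu=np$ and $\sigma=C$. So
\[
R'=1_{\cE'}\,E\Big[\sup_V\{|Z'(V)|-\theta F_2(V)\}\Bigm|\mathbf X\Big]
\]
has mean at most $C/(\theta np)$. By Markov's inequality we may assume $R'\le C_\alpha\eps_2$. On $\cE'$ we then have, simultaneously for all $\Gamma\in\cG$,
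\begin{equation}\label{oracle}
|Z(\Omega^*,\Delta_2)|\le(\theta+C\sqrt c)\,v+C_\alpha\eps_2 .
\end{equation}

\medskip\noindent\emph{Step 5: part (c).}
Let $h_j=2^jC_\alpha q$ for $j\ge0$. Let $\cU_j$ consist of the block diagonal $U$ with $\|U\|\le L$ and $C\sqrt c\,\nn U\le\sqrt{h_j/T}$, where $C$ is the constant in (\ref{mean2}). Apply Lemma \ref{net}(i) to every pair $(\cU_j,h_j)$. The failure probabilities sum to at most $2e^{-h_0}$. For each $U$, use the least $j$ with $U\in\cU_j$. We obtain, for all block diagonal $U$ with $\|U\|\le L$ and all $\Gamma\in\cG$,
\begin{equation}\label{peel}
|Z(U,\Delta_2)|\le C\sqrt c\,\nn U\sqrt v+\Xi,\qquad\text{where }\ \Xi=C_\alpha\sqrt{\eps_2v}+Cv/K .
\end{equation}

Now let $(\Omega,\Gamma)$ be an SMGM solution, and put $U=\Omega-\Omega^*$. By optimality and (F4), each of $g(\Omega,\Gamma_0)-g(\Omega^*,\Gamma_0)$ and $g(\Omega^*,\Gamma)-g(\Omega,\Gamma)$ is at least $\nn U^2/(2L^2)$. Their sum is $-Q(U,\Delta_2)$, so
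\[
\nn U^2/L^2\le|a(U)b(\Delta_2)|+|Z(U,\Delta_2)|\le C\nn U\sqrt v+\Xi .
\]
Thus $\nn U^2\le C(v+\Xi)$, and (\ref{peel}) gives $|Z(U,\Delta_2)|\le C\sqrt c\,v+C\Xi$. Inserting this bound and (\ref{oracle}) in (\ref{stepG}), we find
\[
v\le C_\alpha\eps_2+C_\alpha\sqrt{\eps_2v}+C(\theta+\sqrt c+1/K)\,v .
\]
The coefficient of $v$ on the right is at most $1/2$ when $\theta$ and $c$ are small and $K$ is large. Hence $v\le C_\alpha\eps_2$.
\end{proof}

\section{Comparison with previous consistency proofs}\label{previous}

This section explains where our argument departs from that of \cite{SK}, and which of its ingredients come from elsewhere.

\subsection{The scale constraint}

Theorem 2.1 of \cite{SK} is stated for the minimization of $g$ over all positive definite pairs. It needs a scale constraint, for the following reason. The likelihood is constant along $(t\Omega,\Gamma/t)$, so differentiating at $t=1$ shows that any unconstrained local minimizer has $\lambda_1\off{\hat\Omega}=\lambda_2\off{\hat\Gamma}$. Take
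\[
p=q\to\infty,\quad n=p^3,\quad \Omega_0=I+\tfrac12(e_1e_2^\top+e_2e_1^\top),\quad\Gamma_0=I,\quad\lambda_1=\lambda_2=p^{-1}\sqrt{\log p/n}.
\]
All five assumptions of \cite{SK} hold. Since $|A|_1\le p\|A\|_F$, the rates (\ref{SKrate}) would give $\off{\hat\Omega}\to1$ and $\off{\hat\Gamma}\to0$ in probability, which contradicts the identity. The proof in \cite{SK} examines $g$ on a product of spheres, and such a set does not enclose a neighborhood of the truth. We therefore compare our results with the normalized form of their theorem.

\subsection{The interaction term}

The delicate term in \cite{LT,YL,SK} is $Z(\Delta_1,\Delta_2)$, called $T_{31}$ in \cite{SK}. There it is bounded by a multiple of
\[
(pq)^{-1}\sqrt{\log(pq)/n}\ |\Delta_1|_1|\Delta_2|_1,
\]
using the entrywise accuracy of the $pq\times pq$ sample covariance matrix. Each entry of that matrix averages only $n$ terms, which is why their Assumption 5 appears. The bound is also a product of two $\ell_1$ norms, so the penalty can absorb it only near the truth. Lemma \ref{chevet} bounds the noise by a \emph{sum} of one term for each factor, and these terms average $nq$ and $np$ variables. This is what permits $n=1$ and arbitrary starting points.

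\subsection{Sources of the techniques}

The use of a side constraint to control all local optima is due to Loh and Wainwright \cite{LW15}, who use a spectral constraint for the graphical lasso in \cite{LW17}. Geometric convergence of iterates down to statistical precision appears in \cite{ANW}. Lemma \ref{chevet} combines Gaussian decoupling \cite{AG} with the comparison argument used to prove Chevet's inequality \cite[Section 8.7]{VerBook}. Lemma \ref{net} is in the spirit of Maurer's chain rule \cite{Maurer}, and uses the sorted-block decomposition of compressed sensing \cite{CRT}. For the unpenalized likelihood, He and Cheng \cite{HC} also restrict the spectrum, use Lipschitz extension and orthogonal invariance, and then show that the restriction is inactive.

\section{High-dimensional convergence rates without the eigenvalue bound}\label{spectral}

We now show that, for sparse graphs, the bound $L$ can be dropped. Frobenius norm bounds do not suffice for this, because $p\eps_1\ge p/(nq)$ may be large. We need spectral norm rates. Let $r_1=\eps_1+\eps_2$. Let $r_2=\eps_2$ if $p\le c\,nq$, and $r_2=\eps_2+\zeta_1\eps_1^2$ otherwise. Define
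\[
\eta_1^2=(s_1+1)\rho_1^2+p\zeta_2r_2^2,\qquad \eta_2^2=(s_2+1)\rho_2^2+q\zeta_1r_1^2 .
\]

\begin{theorem}\label{spec}
(Spectral norm rates for all SMGM solutions) In the setting of Theorem \ref{main}, with probability at least $1-\alpha$, every SMGM solution satisfies $\|\hat\Omega-\Omega_0\|\le C_\alpha\eta_1$ and $\|\hat\Gamma-\Gamma_0\|\le C_\alpha\eta_2$.
\end{theorem}

Under the standard tuning, the first terms of $\eta_1$ and $\eta_2$ match the rate that Rothman et al.\ \cite{RBLZ} obtained for a correlation-based estimator from $nq$ and $np$ independent vectors.

For the final result, consider a sequence of models with $q\le p$ and $p\to\infty$. Either $n$ or $q$ may remain bounded. Let $s_1^*\le s_1$ be the largest number of nonzero off-diagonal entries of $\Omega_0$ within one connected component of its graph.

\medskip\noindent\textit{Assumption} H1. $(s_2+1)\rho_2^2\to0$ and $s_2\rho_2^2=O\{q\log q/(np)\}$.

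\smallskip\noindent Under the standard tuning, this says that $(s_2+1)\log q=o(np)$ and $s_2=O(q)$.

\medskip\noindent\textit{Assumption} H2. Either (i) $(s_1+1)\rho_1^2\to0$, or (ii) $(s_1^*+1)\rho_1^2\to0$ and $q\log^2q=o(np)$.

\smallskip\noindent Under the standard tuning, (i) says that $(s_1+1)\log p=o(nq)$, whereas \cite{SK} requires $(p+s_1)\log p=o(nq)$. Option (ii) allows a row graph made of many small modules, which the estimator need not know.

\begin{theorem}\label{local}
(Frobenius norm rates without the eigenvalue bound) Let Assumptions 1 and 2 hold with $L=2/\tau$, and let H1 and H2 hold. With probability tending to one, $g$ has a local minimizer $(\hat\Omega,\hat\Gamma)$ on $\{\Omega\succ0,\ \Gamma\succ0,\ \det\Gamma=1\}$ such that
\[
\frac{\|\hat\Omega-\Omega_0\|_F^2}{p}=O_P(\eps_1+\eps_2)=O_P\Big(\frac{\log p}{nq}+\frac{s_1\rho_1^2}{p}\Big),\qquad \frac{\|\hat\Gamma-\Gamma_0\|_F^2}{q}=O_P\Big(\frac{\log q}{np}\Big).
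\]
Both factors are also consistent in spectral norm.
\end{theorem}

This contains the normalized form of \cite[Theorem 2.1]{SK}, without its Assumption 5. Indeed, Assumption 3 there gives
\[
(s_1+1)\rho_1^2=O\{(p+s_1)\log p/(nq)\},\qquad (s_2+1)\rho_2^2=O\{(q+s_2)\log q/(np)\}.
\]
Their Assumptions 1 and 4 then imply $p\to\infty$, $s_2=o(q)$, H1, H2(i), and eventually our Assumption 2. The conclusion becomes (\ref{SKrate}).

Theorem \ref{local} also reaches far outside (\ref{SKcond}). For example, let $n=1$, $q\to\infty$ and $q\log^3q\le p\le e^{\sqrt q}$. Let $\Gamma_0$ be tridiagonal, and let the graph of $\Omega_0$ have components of bounded size. Then the standard tuning gives both rates in (\ref{SKrate}).

\appendix
\section*{Appendix: Proofs of Theorems \ref{spec} and \ref{local}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Both proofs rest on the following deterministic bound.

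\begin{lemmaA}
Let $0\prec\Theta_0\preceq LI$ have at most $s$ nonzero off-diagonal entries, and let $\mu,\rho>0$ and $\eta\ge0$. Suppose $S$ is symmetric and
\[
|\langle S-\mu\Theta_0^{-1},\Delta\rangle|\le\eta\|\Delta\|_F+\rho|\Delta|_1\qquad\text{for all symmetric }\Delta .
\]
Then the minimizer $\hat\Theta$ of $\langle S,\Theta\rangle-\mu\log\det\Theta+\rho\off\Theta$ over $0\prec\Theta\preceq LI$ satisfies
\[
\|\hat\Theta-\Theta_0\|\le4L^2\mu^{-1}(\eta+3\rho\sqrt{s+1}).
\]
\end{lemmaA}

\begin{proof}
Fix an index $j$. Let $J$ consist of $j$ and the non-isolated vertices of the graph of $\Theta_0$, so that $|J|\le s+1$. Form $\Theta_J$ from $\Theta_0$ by replacing the diagonal entries outside $J$ with those of $\hat\Theta$. This matrix is feasible, and $\Delta=\hat\Theta-\Theta_J$ vanishes at the replaced positions. The matrices $\Theta_J^{-1}$ and $\Theta_0^{-1}$ differ only at those positions, so $\langle\Theta_J^{-1},\Delta\rangle=\langle\Theta_0^{-1},\Delta\rangle$.

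Compare $\hat\Theta$ with $\Theta_J$, using (F4) and the argument for (\ref{pen}). This gives
\[
\frac{\mu}{2L^2}\|\Delta\|_F^2+\rho\off\Delta-2\rho\sqrt s\,\|\Delta\|_F\le\eta\|\Delta\|_F+\rho|\Delta|_1 .
\]
Since $|\Delta|_1\le\off\Delta+\sqrt{s+1}\,\|\Delta\|_F$, we get $\|\Delta\|_F\le2L^2\mu^{-1}(\eta+3\rho\sqrt{s+1})$. This number bounds the Frobenius norm of the off-diagonal part of $\hat\Theta-\Theta_0$. As $j$ was arbitrary, it also bounds each diagonal entry in modulus. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
We work on the event in the proof of Theorem \ref{main}, with $\alpha/2$ in place of $\alpha$. There every SMGM solution has $u\le C_\alpha r_1$ and $v\le C_\alpha r_2$, and satisfies (\ref{alow}). Both spectral errors are at most $L$, so in proving the $j$th bound we may assume that $\eta_j$ is small in terms of $\tau,L,\alpha$.

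Let $h=C_\alpha(\log p+T\zeta_2r_2^2)$, so that $h/(nq)\le C_\alpha\eta_1^2\le1$. Apply (\ref{mean1}) and Lemma \ref{net}(ii), with rows and columns exchanged, to the set $\{\Gamma\in\cG:F_2(\Delta_2)\le C_\alpha r_2\}$. After multiplication by $p$, the conclusion is
\begin{equation}\label{S1}
|\langle S_1(\hat\Gamma)-b(\hat\Gamma)\Sigma_0,U\rangle|\le C\sqrt{h/(nq)}\,\|U\|_F+(C/K)\rho_1|U|_1\qquad\text{for all symmetric }U .
\end{equation}
Lemma A, with $\mu=1$ and $\Theta_0=\Omega_0/b(\hat\Gamma)$, gives $\|\hat\Omega-\Omega_0/b(\hat\Gamma)\|\le C_\alpha\eta_1$. Since $0\le b(\hat\Gamma)-1\le v\le C_\alpha\eta_1$, the first bound follows.

Next, (\ref{mean1}) and Lemma \ref{net}(i), with $h=C_\alpha(\log q+T\zeta_1r_1^2)$, give
\[
|\langle S_2(\hat\Omega)-a(\hat\Omega)\Psi_0,V\rangle|\le C_\alpha\eta_2\|V\|_F+\rho_2|V|_1\qquad\text{for all symmetric }V .
\]
For $t\in[\frac12,2]$, let $\Gamma(t)$ be the unique minimizer of
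\[
\langle S_2(\hat\Omega),\Gamma\rangle-t\,a(\hat\Omega)\log\det\Gamma+\rho_2\off\Gamma\qquad\text{over }0\prec\Gamma\preceq LI .
\]
It depends continuously on $t$. Lemma A, with $\mu=t\,a(\hat\Omega)$ and $\Theta_0=t\Gamma_0$, gives $\|\Gamma(t)-t\Gamma_0\|\le C_\alpha\eta_2$. So every eigenvalue of $\Psi_0^{1/2}\Gamma(t)\Psi_0^{1/2}$ is within $C_\alpha\eta_2<\frac12$ of $t$. Hence $\det\Gamma(\frac12)<1<\det\Gamma(2)$, and $\det\Gamma(t)=1$ for some $t$. This $t$ must satisfy $|t-1|\le C_\alpha\eta_2$. On $\cG$, the last objective differs from $q\,g(\hat\Omega,\cdot)$ by a constant, so $\hat\Gamma=\Gamma(t)$. This proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Assumption H1 gives $\eps_2=O\{\log q/(np)\}$, which is $O\{\log p/(nq)\}$ because $q\le p$. Also $nq\ge\log p\to\infty$. If H2(i) holds and $p>nq^2$, then $q\log^2q/(np)\le\log^2q/(n^2q)\to0$, so H2(ii) holds. By splitting the sequence, it is enough to treat the following two cases.

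\medskip\noindent\emph{Case 1: H2(i) holds and $p\le nq^2$.}
Let $(\hat\Omega,\hat\Gamma)$ minimize $g$ over $\cO\times\cG$. We have $\zeta_1,\zeta_2=O(\log q)$ and $\eps_1=1/(nq)+o(1/p)$. If $p>c\,nq$, then $\eps_1^2=O\{(nq)^{-2}\}=O\{1/(np)\}$. So $r_2=O\{\log q/(np)\}$ whether or not $p>c\,nq$, and Theorem \ref{main} gives the Frobenius norm rates.

Moreover $r_1\le2/(nq)+o(1/q)$. Therefore
\[
p\zeta_2r_2^2=O\Big(\frac{\log^3p}{p}\Big)\to0,\qquad q\zeta_1r_1^2=O\Big(\frac{\log q}{n^2q}\Big)+o\Big(\frac{\log q}{q}\Big)\to0 .
\]
Thus $\eta_1,\eta_2\to0$, and Theorem \ref{spec} gives spectral norm consistency. With probability tending to one, $\|\hat\Omega\|<L$ and $\|\hat\Gamma\|<L$. The pair is then a local minimizer without the eigenvalue bound.

\medskip\noindent\emph{Case 2: H2(ii) holds.}
Partition the rows into the connected components of the graph of $\Omega_0$. Let $(\hat\Omega,\hat\Gamma)$ minimize $g$ over the pairs in $\cO\times\cG$ with $\Omega$ block diagonal for this partition. The largest block has size $m\le s_1^*+1=o(nq)$. The block version of Theorem \ref{main}, established in its proof, gives $u=O_P(\eps_1+\eps_2)$ and $v=O_P(\eps_2)$. These bounds imply the claimed Frobenius norm rates. They also give $\|\hat\Gamma-\Gamma_0\|_F^2=O_P\{q\log q/(np)\}=o_P(1)$.

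Fix $\alpha$. By H2(ii),
\[
T\zeta_2\eps_2^2=O\{\zeta_2\,q\log^2q/(np)\}=o(\log p).
\]
So, far enough along the sequence, the derivation of (\ref{S1}) applies to the set $\{\Gamma\in\cG:F_2(\Delta_2)\le C_\alpha\eps_2\}$ with $h=\log p$. Its failure probability is at most $2/p$. Since $\|U\|_F\le|U|_1$, $K$ is large and $\alpha$ is arbitrary, with probability tending to one we have
\begin{equation}\label{entry}
\max_{j,k}\big|\{S_1(\hat\Gamma)-b(\hat\Gamma)\Sigma_0\}_{jk}\big|\le\rho_1/2 .
\end{equation}
Given $\hat\Gamma$, the minimization over $\Omega$ separates across blocks. Lemma A, applied to each block with $\eta=0$, gives $\|\hat\Omega-\Omega_0/b(\hat\Gamma)\|\le C\rho_1\sqrt{s_1^*+1}\to0$. As $b(\hat\Gamma)\to1$ in probability, $\hat\Omega$ is consistent in spectral norm. In particular, neither eigenvalue bound is active, with probability tending to one.

It remains to remove the block restriction. We use the screening argument of \cite{WFS,MH}. Let $(\Omega,\Gamma)$ be close to $(\hat\Omega,\hat\Gamma)$, with $\det\Gamma=1$, and let $\Omega^\flat$ be the block diagonal part of $\Omega$. The matrix $\Sigma_0$ vanishes outside the blocks. By (\ref{entry}) and continuity, $|S_1(\Gamma)_{jk}|\le\rho_1$ at all such positions. Fischer's inequality gives $\det\Omega\le\det\Omega^\flat$. Hence
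\[
g(\Omega,\Gamma)-g(\Omega^\flat,\Gamma)\ge\frac1p\sum_{(j,k)\text{ outside the blocks}}\big\{S_1(\Gamma)_{jk}\Omega_{jk}+\rho_1|\Omega_{jk}|\big\}\ge0 .
\]
The pair $(\Omega^\flat,\Gamma)$ is feasible for the restricted problem, so $g(\Omega^\flat,\Gamma)\ge g(\hat\Omega,\hat\Gamma)$. Thus $(\hat\Omega,\hat\Gamma)$ is a local minimizer of $g$ subject only to $\det\Gamma=1$.
\end{proof}

\end{document}
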